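\documentclass[10pt]{article}
\usepackage{latexsym,amssymb,mathrsfs,amsmath}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\Ra}{{\mathscr R}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\ii}{{\rm i}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\pf}{\noindent{\bf Proof.} \ }
\newcommand{\epf}{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
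{\LARGE Minimal ranks and attainable inertias of multiple quadratic matrix-valued functions:
generic formulas and a complexity dichotomy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small {\bf Abstract.} \
This paper studies the ranks and inertias of the Hermitian matrix-valued function
$$
\phi(X_1,\ldots,X_k)=\Big(\sum_{i=1}^kA_iX_iB_i+C\Big)M\Big(\sum_{i=1}^kA_iX_iB_i+C\Big)^{*}+D,
$$
where $M$ may be taken nonsingular. We assume that the terms form a semichain, that is, they are nested
except that each may be unrelated to one other term. This is no restriction when $k\leqslant2$.
From the inertias of some block matrices and linear pencils we construct a polygon that contains the inertia
of every value of $\phi$. For generic $C$, $D$ and $M$, every lattice point of the polygon is attained, which gives
formulas for the minimal rank and inertias. For arbitrary $C$, $D$ and $M$, its lattice points are exactly the
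inertias attained after arbitrarily small perturbations. For positive definite $M$ we obtain, without any genericity
assumption, a polynomial-time criterion for the solvability of $\phi=0$, and hence for the existence of unitary
completions. Solvability is NP-hard for every nesting pattern that is not a semichain, even when $M=I$, and it is
NP-hard for $k=2$ when $M$ may be indefinite. The main tool is a min--max theorem on the inertias of two Hermitian
forms on a common subspace.}

\section{Introduction}

We consider the multiple quadratic matrix-valued function
\begin{equation}
\phi(X_1,\ldots,X_k)=\Big(\sum_{i=1}^kA_iX_iB_i+C\Big)M\Big(\sum_{i=1}^kA_iX_iB_i+C\Big)^{*}+D,
\label{phi}
\end{equation}
where $A_i\in\CC^{n\times p_i}$, $B_i\in\CC^{m_i\times q}$, $C\in\CC^{n\times q}$ and the Hermitian matrices $D$ and $M$
are given, and $X_i\in\CC^{p_i\times m_i}$ are independent variables.

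For $k=1$, Tian \cite{T13} expressed the extremal ranks and inertias of (\ref{phi}) through a few block matrices, by
linearizing $\phi$ and applying the formulas of Liu and Tian \cite{LT}. His formulas decide whether $\phi=0$ is solvable.
They also show that the minimal rank is the sum of the two minimal inertias. For several variables he determined when
$\phi$ is semi-definite everywhere, and left the extremal ranks and inertias as an open problem \cite[Section 6]{T13}.

That problem contains several completion problems. For $M=I_q$ and $D=-I_n$, the inequality $\phi\preccurlyeq0$ asks for
a contraction of the form $C+\sum A_iX_iB_i$, and the equation $\phi=0$ with $n=q$ asks for a unitary matrix of this form.
Contractive completions are classical for one unknown block \cite{DKW,Par} and for nested blocks \cite{Arv}.
By a Schur complement, (\ref{phi}) also describes Hermitian completions, whose inertias were studied for chordal and banded
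patterns in \cite{CD,JR}. Two unrelated terms already produce the block four-cycle, the smallest pattern that is not chordal.
Definite completions of scalar cycles are described in \cite{BJT}, and patterns for which semi-definite completability can
be tested against matrices of rank two are studied in \cite{AHMR,Lau}. These results do not give the minimal rank or the
attainable inertias for two unrelated matrix variables.

This paper determines them for generic data, and locates the point at which the problem becomes intractable.
Suppose that the terms of (\ref{phi}) form a semichain in the sense of Section 2, as they always do for $k\leqslant2$.
We define three integers $\mu_+$, $\mu_-$ and $\rho$ by inertias of explicit matrices, and prove that every value of $\phi$
satisfies
$$
i_+(\phi)\geqslant\mu_+,\qquad i_-(\phi)\geqslant\mu_-,\qquad \rho\leqslant r(\phi)\leqslant n .
$$
For generic $C$, $D$ and $M$ there is no other restriction (Theorem \ref{main}). Each unrelated pair of terms contributes
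a Hermitian pencil $P(t)$. Its inertia for $t>1$ restricts $i_+(\phi)$ and $i_-(\phi)$, while its inertia for $t<1$ restricts
only the rank. The second obstruction has no counterpart for $k=1$, and it can make the minimal rank larger than the sum of the
minimal inertias. For $M\succ0$, the same three integers decide the solvability of $\phi=0$ for all data
(Theorem \ref{eq}). Over the real field, at most one vertex of the polygon is lost (Theorem \ref{real}). Finally, solvability
is NP-hard for every other nesting pattern, and also for $k=2$ with unrestricted $M$ (Theorems \ref{dich} and \ref{hard2}).

The proofs rest on the theorem of Li and Sze \cite{LS} on common neutral subspaces of two Hermitian forms.
We extend it to subspaces on which the two forms obey arbitrary inertia bounds (Theorem \ref{two}).

The following notation is used.
\begin{enumerate}
\item[] $A^*$, $r(A)$ and $\Ra(A)$ denote the conjugate transpose, rank and range of $A$, and $\ii=\sqrt{-1}$;

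\item[] $i_+(A)$ and $i_-(A)$ count the positive and negative eigenvalues of a Hermitian matrix $A$, the pair
$(i_+(A),i_-(A))$ is its inertia, and $\succ$, $\succcurlyeq$, $\prec$, $\preccurlyeq$ refer to the L\"owner ordering;

\item[] all spaces are finite-dimensional; for a Hermitian form $N$ we write $N(v)$ for $N(v,v)$, and a subspace is neutral if
$N$ vanishes on it;

\item[] $\nu_\pm(N|\cG)=\dim\cG-i_\pm(N|\cG)$ is the largest dimension of a subspace of $\cG$ on which $\pm N\leqslant0$;
we write $\nu_\pm(\cG)$ when the form is understood, and $\nu_\pm(N)$ when $\cG$ is its whole domain;

\item[] a statement containing $\pm$ is asserted for both signs.
\end{enumerate}

\section{Problem formulation}

Any Hermitian $M$ can be written as $RM_0R^*$ with $M_0$ nonsingular, and replacing $B_i$, $C$, $M$ by $B_iR$, $CR$, $M_0$ leaves
$\phi$ unchanged. We therefore assume from now on that {\em $M$ is nonsingular}. The case $M\succcurlyeq0$ thus becomes $M\succ0$.

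Let $\lhd$ be a strict partial order on $\{1,\ldots,k\}$. We say that $\phi$ has the {\em pattern} $\lhd$ if
\begin{equation}
i\lhd j\ \Longrightarrow\ \Ra(A_i)\supseteq\Ra(A_j)\ \mbox{ and }\ \Ra(B_i^*)\subseteq\Ra(B_j^*).
\label{pattern}
\end{equation}
Nothing is required of incomparable indices, and the replacement above preserves (\ref{pattern}). A total order corresponds to a
block triangular array of unknowns.

The order is a {\em semichain} if each index is incomparable with at most one other. The indices then split into levels
$S_1\lhd\cdots\lhd S_l$, each consisting of one index or of an incomparable pair. Every function (\ref{phi}) with $k\leqslant2$
has a semichain pattern. Semichains are also the tame orders in the unitary classification of systems of subspaces \cite{BF}.

A set $I$ of indices is a {\em cut} if $i\in I$ and $i\lhd j$ imply $j\in I$. The cuts of a semichain are
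\begin{equation}
I_h=S_{h+1}\cup\cdots\cup S_l\ \ (0\leqslant h\leqslant l),\qquad\mbox{and}\qquad
I_h\cup\{a\},\ \ I_h\cup\{b\}\ \ \mbox{ for each pair }S_h=\{a,b\}.
\label{cuts}
\end{equation}

\begin{problem}\label{P1}
{\rm For a function (\ref{phi}) with a semichain pattern and generic $C$, $D$, $M$, find all attainable inertias, and in particular
the minimal rank and the minimal inertias.}
\end{problem}

\begin{problem}\label{P2}
{\rm For a function (\ref{phi}) with a semichain pattern and $M\succ0$, decide whether $\phi=0$ is solvable, and find the minimal
rank of $\phi$ subject to $\phi\preccurlyeq0$.}
\end{problem}

\begin{problem}\label{P3}
{\rm Determine the complexity of deciding the solvability of $\phi=0$ for the other patterns, and for indefinite $M$.}
\end{problem}

\section{Preliminary results}

The facts in the first lemma are standard; for (b), see \cite{T10}.

\begin{lemma}\label{basic}
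\begin{enumerate}
\item[{\rm(a)}] If $\cG'\subseteq\cG$, then $\nu_\pm(\cG')\leqslant\nu_\pm(\cG)\leqslant\nu_\pm(\cG')+\dim\cG/\cG'$.

\item[{\rm(b)}] For Hermitian $H$ and any $U$ with the same number of rows,
$i_\pm\!\begin{bmatrix}H&U\\U^*&0\end{bmatrix}=r(U)+i_\pm(H|\ker U^*)$.

\item[{\rm(c)}] The numbers $i_\pm$ are lower semicontinuous functions of the form, and they do not change when the form is pulled
back along a surjective linear map.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Theorem 3.1]{LS}}]\label{LS}
Two Hermitian forms $M_1$, $M_2$ on a complex space have a common neutral subspace of dimension $d$ if and only if
$\nu_+(s_1M_1+s_2M_2)\geqslant d$ for all real $(s_1,s_2)\neq(0,0)$.
\end{lemma}

By Lemma \ref{basic}(c), it suffices to check this inequality when $s_1s_2\neq0$.

We need Schur complements with a possibly singular pivot. Let $N$ be a Hermitian form on $\cE$, let $\pi:\cE\to\cF$ be linear with
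kernel $\cK$, and let $\cK^\perp$ be the $N$-orthogonal companion of $\cK$. The formula
$$
\widehat N(\pi v,\pi w)=N(v,w),\qquad v,w\in\cK^\perp,
$$
defines a form on $\widehat\cE=\pi(\cK^\perp)$, because $\cK\cap\cK^\perp$ is orthogonal to $\cK^\perp$. We call
$(\widehat\cE,\widehat N)$ the {\em Schur complement of $N$ along $\pi$}. The next lemma is a coordinate-free version of a familiar
inertia expansion.

\begin{lemma}\label{schur}
For every subspace $\cG\subseteq\cF$,
\begin{equation}
\nu_\pm(N|\pi^{-1}\cG)=\nu_\pm(N|\cK)+\nu_\pm(\widehat N|\cG\cap\widehat\cE).
\label{schur1}
\end{equation}
\end{lemma}

\pf Replacing $\cE$ by $\pi^{-1}\cG$ replaces $\widehat\cE$ by $\cG\cap\widehat\cE$, so we may assume $\cG=\cF$.
Put $\cR=\cK\cap\cK^\perp$ and write $\cK=\cK'\oplus\cR$. Then $N|\cK'$ is nondegenerate, and $\cE=\cK'\oplus\cK'^\perp$.
Write $\cK^\perp=\cR\oplus\cL$ and $\cK'^\perp=\cR\oplus\cL\oplus\cL'$. On this last sum $N$ has the matrix
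$$
\begin{bmatrix}0&0&Q\\0&\widehat N&*\\Q^*&*&*\end{bmatrix}.
$$
Here $Q$ has full column rank, since a vector of $\cL'$ orthogonal to $\cR$ lies in $\cK^\perp$. Lemma \ref{basic}(b) gives
$i_\pm(N)=i_\pm(N|\cK)+i_\pm(\widehat N)+\dim\cL'$. Subtract this from $\dim\cE=\dim\cK+\dim\widehat\cE+\dim\cL'$. \epf

\begin{lemma}\label{one}
Let $N$ be a Hermitian form on $\cE$, let $\cK\subseteq\cE$, and let $d\geqslant0$. There is a subspace $\cG\supseteq\cK$ with
$\dim\cG/\cK=\min\{d,\dim\cE/\cK\}$ such that, for both signs simultaneously,
$$
\nu_\pm(\cG)=\min\{\,\nu_\pm(\cE),\ \nu_\pm(\cK)+d\,\}.
$$
\end{lemma}

\pf The inequality $\leqslant$ holds for every such $\cG$ by Lemma \ref{basic}(a). Let $\widehat N$ be the Schur complement along
$\cE\to\cE/\cK$, and suppose that $\nu_+(\widehat N)\geqslant\nu_-(\widehat N)$; the other case is symmetric.
Diagonalizing $\widehat N$, we find a neutral subspace of dimension $\nu_-(\widehat N)$ inside a nonpositive subspace of dimension
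$\nu_+(\widehat N)$. Take a complete flag through both, and let $\cG_0$ be its member of dimension $\min\{d,\nu_+(\widehat N)\}$.
Then $\nu_\pm(\widehat N|\cG_0)\geqslant\min\{d,\nu_\pm(\widehat N)\}$. Enlarge $\cG_0$ in $\cE/\cK$ to the required dimension, take
its preimage, and apply (\ref{schur1}). \epf

For the function (\ref{phi}), put
\begin{equation}
\cA_i=\ker A_i^*,\qquad \cB_i=\Ra(B_i^*),\qquad \cA_I=\bigcap_{i\in I}\cA_i,\qquad \cB^I=\sum_{i\notin I}\cB_i ,
\label{AB}
\end{equation}
where $\cA_\emptyset=\CC^n$ and an empty sum is $0$. A linear map $Y:\CC^n\to\CC^q$ is {\em admissible} if
$Y=(\sum A_iX_iB_i)^*$ for some $X_1,\ldots,X_k$. Its graph is then called an admissible graph.

\begin{lemma}\label{adm}
Let $\phi$ have a semichain pattern. Then $Y$ is admissible if and only if $Y\cA_I\subseteq\cB^I$ for every cut $I$.
\end{lemma}

\pf The maps $(A_iX_iB_i)^*$ are exactly those that vanish on $\cA_i$ and have range in $\cB_i$. This gives the necessity.
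The spaces $\cA_i$ increase from level to level, and each level has at most two of them. Hence $\CC^n$ has a basis that contains a
basis of every $\cA_i$. For a basis vector $x$, the set $I=\{i:x\in\cA_i\}$ is a cut. Under the stated condition we can therefore
write $Yx=\sum_iy_i(x)$, where $y_i(x)\in\cB_i$, and $y_i(x)=0$ if $x\in\cA_i$. Extend each $y_i$ linearly. \epf

\section{Main results}

We begin with two min--max theorems that hold for arbitrary Hermitian forms on complex spaces.

\begin{theorem}\label{two}
Let $M_j$ be a Hermitian form on a subspace $\cE_j$ of $\cE$, $j=1,2$. Let $0\leqslant d\leqslant\dim\cE$, and let $c_j^\pm$ be integers.
There is a $d$-dimensional subspace $\cG\subseteq\cE$ with
\begin{equation}
\nu_\pm(M_j|\cG\cap\cE_j)\geqslant c_j^\pm,\qquad j=1,2,
\label{two0}
\end{equation}
if and only if
\begin{align}
& c_j^\pm\leqslant\min\{\,d,\ \nu_\pm(M_j)\,\},\qquad j=1,2,
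\label{two1}\\
& \nu_+(s_1M_1+s_2M_2\,|\,\cE_1\cap\cE_2)\geqslant c_1^{\epsilon_1}+c_2^{\epsilon_2}-d
\label{two2}
\end{align}
for all nonzero real $s_1$, $s_2$, where $\epsilon_j$ is the sign of $s_j$.
\end{theorem}

\pf Suppose that (\ref{two0}) holds. Then (\ref{two1}) is clear. Moreover, $\cG\cap\cE_j$ contains a subspace of dimension at least
$c_j^{\epsilon_j}$ on which $s_jM_j\leqslant0$. Intersecting these two subspaces of $\cG$ gives (\ref{two2}).

Conversely, assume (\ref{two1}) and (\ref{two2}). Let $\cF_j$ carry a nondegenerate form $\Sigma_j$ with
$i_\pm(\Sigma_j)=d-c_j^\pm$. On $(\cE_1\cap\cE_2)\oplus\cF_1\oplus\cF_2$ define
\begin{equation}
\widetilde M_j(x,f_1,f_2)=M_j(x)-\Sigma_j(f_j),\qquad j=1,2.
\label{tilde}
\end{equation}
For $s_1s_2\neq0$ we have
\begin{equation}
\nu_+(s_1\widetilde M_1+s_2\widetilde M_2)
=\nu_+(s_1M_1+s_2M_2\,|\,\cE_1\cap\cE_2)+(d-c_1^{\epsilon_1})+(d-c_2^{\epsilon_2})\geqslant d .
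\label{tilde1}
\end{equation}
By Lemma \ref{LS}, the forms (\ref{tilde}) have a common neutral subspace $\cZ$ of dimension $d$.

Project $\cZ$ to $\cE_1\cap\cE_2$, and let $\cG_0$ be the image and $\cZ_0$ the kernel. Let $\cR_j$ be the projection of $\cZ_0$ to
$\cF_j$, and put $z=\dim\cZ_0$ and $z_j=\dim\cR_j$. Then
$$
\dim\cG_0=d-z,\qquad \max\{z_1,z_2\}\leqslant z\leqslant z_1+z_2 .
$$
Since $\cZ$ is $\widetilde M_j$-orthogonal to $\cZ_0$, the component $f_j$ of each vector of $\cZ$ is $\Sigma_j$-orthogonal to $\cR_j$.
In particular $\cR_j$ is neutral, so $i_\pm(\Sigma_j|\cR_j^\perp)=d-c_j^\pm-z_j$. As $M_j(x)=\Sigma_j(f_j)$ on $\cZ$, we get
$i_\pm(M_j|\cG_0)\leqslant d-c_j^\pm-z_j$, that is,
$$
\nu_\pm(M_j|\cG_0)\geqslant c_j^\pm-(z-z_j).
$$
By Lemma \ref{one} and (\ref{two1}), there are subspaces $\cG_0\subseteq\cG_j\subseteq\cE_j$ with $\dim\cG_j/\cG_0\leqslant z-z_j$
and $\nu_\pm(M_j|\cG_j)\geqslant c_j^\pm$. Now
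$$
\dim(\cG_1+\cG_2)\leqslant(d-z)+(z-z_1)+(z-z_2)\leqslant d,
$$
and every $d$-dimensional subspace containing $\cG_1+\cG_2$ satisfies (\ref{two0}). \epf

The following consequence is the Toeplitz--Hausdorff theorem when $d=1$. When $J_1=J_2=\{1,\ldots,d\}$, it is the convexity of the
higher rank numerical range \cite{LS,Woe}. Eigenvalues $\lambda_r$ are numbered in decreasing order.

\begin{corollary}\label{conv}
Let $M_1$, $M_2$ be Hermitian matrices of order $m\geqslant d$, and let $J_1$, $J_2$ be nonempty intervals in $\{1,\ldots,d\}$.
Then the set
$$
\{(\xi_1,\xi_2)\in\RR^2:\ \mbox{some $V$ with $V^*V=I_d$ has }\lambda_r(V^*M_jV)=\xi_j\mbox{ for all }r\in J_j,\ j=1,2\}
$$
is convex.
\end{corollary}

\pf The requirement on $\cG=\Ra(V)$ is (\ref{two0}) for the forms $M_j-\xi_jI_m$, with $c_j^+=d+1-\min J_j$ and $c_j^-=\max J_j$.
Each nontrivial condition in (\ref{two1}) and (\ref{two2}) says that $s_1\xi_1+s_2\xi_2$ is at least a specified eigenvalue of
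$s_1M_1+s_2M_2$, for some real $s_1$, $s_2$. So the set is an intersection of half-planes. \epf

The second theorem concerns one form subjected to linear constraints from two different families.

\begin{theorem}\label{cons}
Let $N$ be a Hermitian form on $\cE$, let $\cK_1,\cK_2\subseteq\cE$, let $0\leqslant d_j\leqslant\dim\cE/\cK_j$, and let $c^\pm$ be
integers. On the external direct sum $\cK_1\oplus\cK_2$ define
\begin{equation}
P_t(u,v)=N(u)+2\,{\rm Re}\,N(u,v)+tN(v),\qquad t\in\RR .
\label{Pt}
\end{equation}
There are subspaces $\cG_j\supseteq\cK_j$ with $\dim\cG_j/\cK_j=d_j$ and $\nu_\pm(\cG_1\cap\cG_2)\geqslant c^\pm$ if and only if
\begin{align}
& \nu_\pm(\cE)\geqslant c^\pm,\qquad \nu_\pm(\cK_j)\geqslant c^\pm-d_j\ \ (j=1,2),\qquad
\nu_\pm(\cK_1\cap\cK_2)\geqslant c^\pm-d_1-d_2,
\label{c1}\\
& \nu_\pm(P_t)\geqslant2c^\pm-d_1-d_2\quad\mbox{for all }t>1,
\label{c2}\\
& \nu_\pm(P_t)\geqslant c^++c^--d_1-d_2\quad\mbox{for all }t<1 .
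\label{c3}
\end{align}
\end{theorem}

\pf For a given $\cG_1$, a suitable $\cG_2$ exists if and only if
\begin{equation}
\nu_\pm(\cG_1)\geqslant c^\pm\qquad\mbox{and}\qquad\nu_\pm(\cG_1\cap\cK_2)\geqslant c^\pm-d_2 .
\label{c4}
\end{equation}
The necessity follows from Lemma \ref{basic}(a). For the sufficiency, apply Lemma \ref{one} to $\cG_1\cap\cK_2\subseteq\cG_1$ with
$d=d_2$, and let $\cG_2$ contain the resulting subspace and $\cK_2$.

Let $\pi:\cE\to\cE/\cK_1$ be the quotient map. Let $(\cE_1,M_1)$ be the Schur complement of $N$ along $\pi$, and let $(\cE_2,M_2)$ be
that of $N|\cK_2$ along $\pi|\cK_2$. By Lemma \ref{schur}, (\ref{c4}) is (\ref{two0}) for $\cG=\cG_1/\cK_1$, with
$$
d=d_1,\qquad c_1^\pm=c^\pm-\nu_\pm(\cK_1),\qquad c_2^\pm=c^\pm-d_2-\nu_\pm(\cK_1\cap\cK_2).
$$
The same lemma gives $\nu_\pm(M_1)=\nu_\pm(\cE)-\nu_\pm(\cK_1)$ and $\nu_\pm(M_2)=\nu_\pm(\cK_2)-\nu_\pm(\cK_1\cap\cK_2)$.
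Hence (\ref{two1}) is (\ref{c1}).

To translate (\ref{two2}), put $w=u+v$. This identifies $\cK_1\oplus\cK_2$ with
$\{(w,v)\in\cE\oplus\cK_2:\pi w=\pi v\}$, and
$$
s_1N(w)+s_2N(v)=s_1P_t(u,v),\qquad t=1+s_2/s_1 .
$$
The map $(w,v)\mapsto\pi v$ has kernel $\cK_1\oplus(\cK_1\cap\cK_2)$. A pair $(w,v)$ is orthogonal to this kernel exactly when $w$ is
$N$-orthogonal to $\cK_1$ and $v$ is $N$-orthogonal to $\cK_1\cap\cK_2$. So the Schur complement of $s_1P_t$ along this map is
$s_1M_1+s_2M_2$ on $\cE_1\cap\cE_2$, and
$$
\nu_{\epsilon_1}(P_t)=\nu_{\epsilon_1}(\cK_1)+\nu_{\epsilon_2}(\cK_1\cap\cK_2)+\nu_+(s_1M_1+s_2M_2\,|\,\cE_1\cap\cE_2).
$$
Thus (\ref{two2}) reads $\nu_{\epsilon_1}(P_t)\geqslant c^{\epsilon_1}+c^{\epsilon_2}-d_1-d_2$. Equal signs give (\ref{c2}), and opposite
signs give (\ref{c3}). \epf

We now solve Problem \ref{P1}. Let $\phi$ have a semichain pattern, and put $T=D+CMC^*$. For a cut $I$, let $A_I$ be the row of blocks
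$A_i$ with $i\in I$, and let $B^I$ be the column of blocks $B_i$ with $i\notin I$; empty blocks are omitted. Define
\begin{equation}
N_I=\begin{bmatrix}T&CM(B^I)^*&A_I\\B^IMC^*&B^IM(B^I)^*&0\\A_I^*&0&0\end{bmatrix},\qquad
\delta_\pm(I)=i_\pm(N_I)-r(A_I)-r(B^I).
\label{NI}
\end{equation}
For each incomparable pair $a$, $b$, taken in either order, define
\begin{align}
& P_{ab}(t)=\begin{bmatrix}
T&CMB_b^*&T&CMB_a^*&A_a&0\\
B_bMC^*&B_bMB_b^*&B_bMC^*&B_bMB_a^*&0&0\\
T&CMB_b^*&tT&tCMB_a^*&0&A_b\\
B_aMC^*&B_aMB_b^*&tB_aMC^*&tB_aMB_a^*&0&0\\
A_a^*&0&0&0&0&0\\
0&0&A_b^*&0&0&0
\end{bmatrix},
\label{Pab}\\
& \omega^{ab}_\pm(t)=i_\pm[P_{ab}(t)]-r(A_a)-r(A_b)-r(B_a)-r(B_b).
\label{om}
\end{align}
Taking maxima over all cuts and all incomparable pairs, put
\begin{align}
& \mu_\pm=\max\big\{\,\delta_\pm(I),\ \ \lceil\omega^{ab}_\pm(t)/2\rceil\ :\ t>1\,\big\},\qquad
\rho=\max\big\{\,0,\ \ \omega^{ab}_+(t),\ \ \omega^{ab}_-(t)\ :\ t<1\,\big\},
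\label{mu}\\
& \Delta=\{\,(e_+,e_-)\in{\mathbb Z}^2:\ e_+\geqslant\mu_+,\ \ e_-\geqslant\mu_-,\ \ \rho\leqslant e_++e_-\leqslant n\,\}.
\label{Delta}
\end{align}
Note that $\mu_\pm\geqslant\delta_\pm(I_0)\geqslant0$ by Lemma \ref{basic}(b).

\begin{theorem}\label{main}
Fix matrices $A_i$, $B_i$ with a semichain pattern, and let $M$ be nonsingular.
\begin{enumerate}
\item[{\rm(a)}] For all $C$, $D$, $M$, the inertia of every value of $\phi$ belongs to $\Delta$.

\item[{\rm(b)}] For all $C$, $D$, $M$, a pair $(e_+,e_-)$ belongs to $\Delta$ if and only if every neighborhood of $(C,D,M)$ contains a
triple for which $\phi$ takes a value of inertia $(e_+,e_-)$.

\item[{\rm(c)}] For all $(C,D,M)$ outside a proper real algebraic subset, the set of inertias of the values of $\phi$ equals $\Delta$.
For these data,
\begin{equation}
\min_{X_1,\ldots,X_k}r(\phi)=\max\{\,\mu_++\mu_-,\ \rho\,\},\qquad
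\min_{X_1,\ldots,X_k}i_\pm(\phi)=\mu_\pm,\qquad
\max_{X_1,\ldots,X_k}i_\pm(\phi)=n-\mu_\mp .
\label{formula}
\end{equation}
\end{enumerate}
\end{theorem}

\pf {\em Step 1: translation to subspaces.} Consider on $\CC^n\oplus\CC^q$ the form with matrix
\begin{equation}
N=\begin{bmatrix}D+CMC^*&CM\\MC^*&M\end{bmatrix}.
\label{N}
\end{equation}
If $Y=(\sum A_iX_iB_i)^*$, then $N(x,Yx)$, the value of the form at the vector $(x,Yx)$, equals $x^*\phi x$. So the values of $\phi$
are the restrictions of $N$ to admissible graphs. For a cut $I$ and an incomparable pair $a$, $b$, put
$$
\cK_I=\cA_I\oplus\cB^I,\qquad \cK_a=\cA_a\oplus\cB_b,\qquad \cK_b=\cA_b\oplus\cB_a ,
$$
and let $P_t$ be the form (\ref{Pt}) on $\cK_a\oplus\cK_b$. If $S_h=\{a,b\}$, then $\cK_a$ and $\cK_b$ are the spaces $\cK_I$ of the cuts
$I_h\cup\{a\}$ and $I_h\cup\{b\}$. By Lemma \ref{basic}(b) and (c),
\begin{equation}
\delta_\pm(I)=\dim\cA_I-\nu_\pm(\cK_I),\qquad
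\omega_\pm^{ab}(t)=\dim\cA_a+\dim\cA_b-\nu_\pm(P_t).
\label{transl}
\end{equation}
Given integers $e_\pm$, we shall apply Theorem \ref{cons} to $\cK_a,\cK_b\subseteq\cE=\cK_a+\cK_b$, with
\begin{equation}
n'=\dim(\cA_a+\cA_b),\qquad d_a=n'-\dim\cA_a,\qquad d_b=n'-\dim\cA_b,\qquad c^\pm=n'-e_\pm .
\label{par}
\end{equation}
By (\ref{transl}), conditions (\ref{c2}) and (\ref{c3}) then become
\begin{equation}
\omega^{ab}_\pm(t)\leqslant2e_\pm\ \ \mbox{ for }t>1,\qquad \omega^{ab}_\pm(t)\leqslant e_++e_-\ \ \mbox{ for }t<1 .
\label{omineq}
\end{equation}

{\em Step 2: proof of {\rm(a)}.} Let $N$ have inertia $(e_+,e_-)$ on the graph of an admissible $Y$. The part of this graph over $\cA_I$
lies in $\cK_I$, and has $i_\pm\leqslant e_\pm$. Hence $\nu_\pm(\cK_I)\geqslant\dim\cA_I-e_\pm$, that is, $\delta_\pm(I)\leqslant e_\pm$.
For an incomparable pair, let $\cY'$ be the part of the graph over $\cA_a+\cA_b$, and put $\cG_a=\cK_a+\cY'$ and $\cG_b=\cK_b+\cY'$.
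Since $\cY'\cap\cK_a$ is the part over $\cA_a$, we have $\dim\cG_a/\cK_a=d_a$, and likewise $\dim\cG_b/\cK_b=d_b$. Moreover,
$\nu_\pm(\cG_a\cap\cG_b)\geqslant\nu_\pm(\cY')\geqslant c^\pm$. Theorem \ref{cons} gives (\ref{omineq}), and so $(e_+,e_-)\in\Delta$.

\smallskip

{\em Step 3: construction of a subspace.} Assume that $e_\pm\geqslant\mu_\pm$ and $e_++e_-\geqslant\rho$. Put $n_h=\dim\cA_{I_h}$, so
that $n_l=n$. We construct $\cY_0\subseteq\cdots\subseteq\cY_l$ with
\begin{equation}
\cY_h\subseteq\cK_{I_h},\qquad \dim\cY_h=n_h,\qquad \nu_\pm(\cY_h)\geqslant n_h-e_\pm .
\label{ind}
\end{equation}
Since $\cB^{I_0}=0$, we can start with $\cY_0=\cK_{I_0}$. Suppose that $\cY_{h-1}$ has been found. If $S_h$ has one element, put
$\cY_h'=\cY_{h-1}$.

If $S_h=\{a,b\}$, use the notation (\ref{par}). Then $n'-d_a-d_b=n_{h-1}$, the space $\cK_a\cap\cK_b$ contains $\cK_{I_{h-1}}$, and
$\cK_a+\cK_b$ has codimension $n_h-n'$ in $\cK_{I_h}$. By (\ref{transl}) and Lemma \ref{basic}(a), the inequalities
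$\delta_\pm(I)\leqslant e_\pm$ for the four cuts $I_h$, $I_h\cup\{a\}$, $I_h\cup\{b\}$, $I_{h-1}$ imply (\ref{c1}).
Also (\ref{omineq}) holds by assumption. Theorem \ref{cons} therefore provides $\cG_a\supseteq\cK_a$ and $\cG_b\supseteq\cK_b$ in
$\cK_a+\cK_b$, with $\dim\cG_a/\cK_a=d_a$, $\dim\cG_b/\cK_b=d_b$ and $\nu_\pm(\cG_a\cap\cG_b)\geqslant n'-e_\pm$.
Because $\cG_a+\cG_b=\cK_a+\cK_b$,
\begin{equation}
\dim(\cG_a\cap\cG_b)=\dim(\cK_a\cap\cK_b)+d_a+d_b .
\label{dimZ}
\end{equation}
Lemma \ref{one} with $d=d_a+d_b$ now gives a subspace $\cY_{h-1}\subseteq\cY_h'\subseteq\cG_a\cap\cG_b$ of dimension $n'$ with
$\nu_\pm(\cY_h')\geqslant n'-e_\pm$.

In both cases $\cY_h'\subseteq\cK_{I_h}$ and $\nu_\pm(\cY'_h)\geqslant\dim\cY_h'-e_\pm$. Since $\nu_\pm(\cK_{I_h})\geqslant n_h-e_\pm$,
Lemma \ref{one} extends $\cY_h'$ to a subspace $\cY_h$ satisfying (\ref{ind}). At the end we have
\begin{equation}
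\dim\cY_l=n,\qquad i_\pm(N|\cY_l)\leqslant e_\pm .
\label{Yl}
\end{equation}

{\em Step 4: $\cY_l$ is a limit of admissible graphs, and is itself one if it meets $0\oplus\CC^q$ trivially.}
Let $\Omega$ be the set of all systems of subspaces $\cG_a,\cG_b,\cY_h',\cY_h$ that satisfy the inclusions and dimension requirements
of Step 3, with no condition on inertias. Each successive subspace ranges over a Grassmannian. By (\ref{dimZ}), the type of this
Grassmannian does not depend on the earlier choices. So $\Omega$ is a tower of Grassmann bundles, and hence a connected analytic manifold.

Take a point of $\Omega$ at which $\cY_l\cap(0\oplus\CC^q)=0$. Then $\cY_l$ is the graph of a map $Y$. From
$\cY_h\subseteq\cK_{I_h}$ and $\dim\cY_h=\dim\cA_{I_h}$ we get $Y\cA_{I_h}\subseteq\cB^{I_h}$. For a pair $S_h=\{a,b\}$, the inclusion
$\cY_h'\subseteq\cG_a$ gives $\dim(\cY'_h\cap\cK_a)\geqslant n'-d_a=\dim\cA_a$, whence $Y\cA_a\subseteq\cB_b$. Likewise
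$Y\cA_b\subseteq\cB_a$. By (\ref{cuts}) and Lemma \ref{adm}, $Y$ is admissible.

The remaining points of $\Omega$ form an analytic subset, given locally by the vanishing of a determinant. This subset omits the point
with $\cY_h=\cA_{I_h}\oplus0$ for all $h$ and, for each pair,
$$
\cG_a=(\cA_a+\cA_b)\oplus\cB_b,\qquad \cG_b=(\cA_a+\cA_b)\oplus\cB_a,\qquad \cY_h'=(\cA_a+\cA_b)\oplus0 .
$$
It is therefore nowhere dense, which completes this step.

\smallskip

{\em Step 5: proof of {\rm(b)}.} For fixed $e_\pm$, the inequalities $\delta_\pm(I)\leqslant e_\pm$ and (\ref{omineq}) are preserved under
limits of $(C,D,M)$, by Lemma \ref{basic}(c). With (a), this proves the ``if'' part.

Conversely, let $(e_+,e_-)\in\Delta$. By Step 4, there are unitary matrices $U_m\to I_{n+q}$ that map admissible graphs onto $\cY_l$.
By (\ref{Yl}), the form $U_m^*NU_m$ has $i_\pm\leqslant e_\pm$ on the corresponding graph. Adding a Hermitian matrix to the upper left
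$n\times n$ block of the form adds the same matrix to its restriction to any graph. As $e_++e_-\leqslant n$, an arbitrarily small addition
makes the inertia exactly $(e_+,e_-)$. Finally, since $M$ is nonsingular, every Hermitian matrix close to $N$ has the form (\ref{N}) for a
triple close to $(C,D,M)$.

\smallskip

{\em Step 6: proof of {\rm(c)}.} Fix $(e_+,e_-)$, and let ${\cal S}$ be the set of triples for which this inertia is attained.
It is semialgebraic by the Tarski--Seidenberg theorem. Hence $\overline{\cal S}\setminus{\cal S}$ lies in a proper real algebraic subset
\cite[Section 2.8]{BCR}. Remove these subsets for the finitely many pairs with $e_\pm\geqslant0$ and $e_++e_-\leqslant n$.
For the remaining triples, (b) shows that every point of $\Delta$ is attained. The set $\Delta$ is nonempty by (a), and (\ref{formula})
is read off from (\ref{Delta}). \epf

The exceptional set in (c) cannot simply be dropped. The function $\left[\begin{smallmatrix}|x|^2&1\\1&0\end{smallmatrix}\right]$ is
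always nonsingular, but it takes a value of rank one when its zero entry is replaced by any positive number.

\section{The equation $\phi=0$ and unitary completions}

When $M\succ0$, the subspace found in Step 3 is a graph as soon as it is nonpositive. This solves Problem \ref{P2} for all data.

\begin{theorem}\label{eq}
Let $\phi$ have a semichain pattern, let $M\succ0$, and let $C$ and $D$ be arbitrary.
\begin{enumerate}
\item[{\rm(a)}] The inequality $\phi\preccurlyeq0$ is solvable if and only if $\mu_+=0$. In this case,
\begin{equation}
\min\{\,r(\phi):\ \phi\preccurlyeq0\,\}=\max\{\,\mu_-,\ \rho\,\}.
\label{defect}
\end{equation}

\item[{\rm(b)}] The equation $\phi=0$ is solvable if and only if
\begin{equation}
i_\pm(N_I)\leqslant r(A_I)+r(B^I)\qquad\mbox{and}\qquad
i_\pm[P_{ab}(t)]\leqslant r(A_a)+r(A_b)+r(B_a)+r(B_b)
\label{crit}
\end{equation}
for all cuts $I$, all incomparable pairs $a$, $b$, and all real $t$.
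\end{enumerate}
\end{theorem}

\pf Theorem \ref{main}(a) gives the necessity of $\mu_+=0$ and the inequality $\geqslant$ in (\ref{defect}). Let $\mu_+=0$, and carry
out Step 3 with $e_+=0$ and $e_-=\max\{\mu_-,\rho\}$. The form $N$ is nonpositive on $\cY_l$ and positive definite on $0\oplus\CC^q$, so
these spaces meet trivially. By Step 4, $\cY_l$ is an admissible graph, and (a) follows. In particular, $\phi=0$ is solvable exactly when
$\mu_+=\mu_-=\rho=0$. This is (\ref{crit}), where the value $t=1$ may be included by semicontinuity. \epf

\begin{corollary}\label{unit}
Let $A_1$,  $A_2$, $B_1$, $B_2$ and $C\in\CC^{n\times n}$ be arbitrary, regard the indices $1$ and $2$ as incomparable, and take $M=I_n$,
$D=-I_n$. Then $L=C+A_1X_1B_1+A_2X_2B_2$ can be made unitary if and only if {\rm(\ref{crit})} holds. If $L$ can be made contractive, the
least rank of $I_n-LL^*$ among the contractive choices is $\max\{\mu_-,\rho\}$.
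\end{corollary}

Theorem \ref{eq} also applies to the sum $\sum_{i=1}^2(A_iX_iB_i+C_i)M_i(A_iX_iB_i+C_i)^*+D$ of \cite{T13} when $M_1,M_2\succ0$, since this
sum has the form (\ref{phi}) with $M=\diag(M_1,M_2)$.

\begin{example}\label{ex}
{\rm Let $\alpha,\beta>0$ and $c\in\RR$, and consider
$$
\phi(x_1,x_2)=\begin{bmatrix}x_1&\beta\\\alpha&x_2\end{bmatrix}\begin{bmatrix}x_1&\beta\\\alpha&x_2\end{bmatrix}^{*}
+\begin{bmatrix}-1-\beta^2&c\\c&-1-\alpha^2\end{bmatrix}
=\begin{bmatrix}|x_1|^2-1&\alpha x_1+\beta\bar x_2+c\\\alpha\bar x_1+\beta x_2+c&|x_2|^2-1\end{bmatrix}.
$$
Take $c=0$ and $\alpha\neq\beta$. Then $\phi(0,0)\prec0$, and $\phi(\beta s,-\alpha s)\succ0$ for large real $s$. Thus
$\min i_+(\phi)=\min i_-(\phi)=0$, although $\phi=0$ has no solution. The form $P_t$ is
$$
\begin{bmatrix}-1&\alpha\\\alpha&t\end{bmatrix}\oplus\begin{bmatrix}1&\beta\\\beta&-t\end{bmatrix}.
$$
It has $i_+=3$ or $i_-=3$ exactly when $t$ lies strictly between $-\alpha^2$ and $-\beta^2$, and has $i_\pm\leqslant2$ otherwise.
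So $\rho=1$. The inequality $\min r(\phi)>\min i_+(\phi)+\min i_-(\phi)$ persists for all nearby data. The example also shows that no
finite set of values of $t$, fixed in advance, suffices in (\ref{crit}).}
\end{example}

\section{Real matrices}

Over the real field Lemma \ref{LS} can fail, but only in one borderline case. We use two known theorems.

\begin{lemma}\label{AW}
\begin{enumerate}
\item[{\rm(a)}] {\rm(Amer \cite{Am}; see also \cite{CT})} Two real quadratic forms $M_1$, $M_2$ vanish on a common $d$-dimensional subspace
if and only if $M_1+sM_2$ vanishes on a $d$-dimensional subspace over the field $\RR(s)$.

\item[{\rm(b)}] {\rm(Witt \cite{Wi})} A nondegenerate quadratic form over $\RR(s)$ in at least three variables has a nontrivial zero if it
is indefinite for all but finitely many real $s$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{real}
Let $\phi$ have a semichain pattern, and let the given matrices, their perturbations and the variables all be real. Then every attained
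inertia lies in $\Delta$. Every point of $\Delta$ is attained after arbitrarily small perturbations of $(C,D,M)$, and without perturbation
for generic $(C,D,M)$, with the possible exception of the vertex $(\mu_+,\mu_-)$ when $\rho=\mu_++\mu_-$.
\end{theorem}

\pf The ground field enters Sections 3 and 4 only through the application of Lemma \ref{LS} to the forms (\ref{tilde}). Step 4 remains
valid because real Grassmannians are connected. Suppose that the real forms (\ref{tilde}) satisfy (\ref{tilde1}) but have no common
neutral subspace of dimension $d$. Over $\RR(s)$, decompose $\widetilde M_1+s\widetilde M_2$ into a radical of dimension $g$, a sum of $w$
hyperbolic planes, and an anisotropic form $\theta$. Lemma \ref{AW}(a) gives $g+w<d$. For all but finitely many real $s$,
$$
d\leqslant\nu_\pm(\widetilde M_1+s\widetilde M_2)=g+w+i_\mp[\theta(s)].
$$
So $\theta(s)$ is indefinite, and $\dim\theta=2$ by Lemma \ref{AW}(b). It follows that $g+w=d-1$, and that (\ref{tilde1}) is an equality for
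all but finitely many ratios $s_2/s_1$.

The inequalities (\ref{tilde1}), (\ref{two2}), (\ref{c2})--(\ref{c3}) and (\ref{omineq}) are rearrangements of one another. Hence Step 3
can fail for $(e_+,e_-)\in\Delta$ only if, for some incomparable pair, equality holds throughout (\ref{omineq}) for all but finitely many $t$.
This forces $e_\pm=\mu_\pm$ and $\rho=\mu_++\mu_-$. \epf

The exception does occur. In Example \ref{ex} with $\alpha=\beta=c=1$, the equation $\phi=0$ has complex solutions and no real ones.
By compactness it has no real solutions for nearby real data either.

\section{The complexity of the equation $\phi=0$}

We turn to Problem \ref{P3}. The given matrices now have entries in ${\mathbb Q}(\ii)$, written in binary, and the variables are complex.
We use the NP-completeness of {\sc Partition} and of {\sc 3-Dimensional Matching} \cite{GJ}.

\begin{theorem}\label{dich}
Fix a partial order $\lhd$ on $\{1,\ldots,k\}$, and consider the functions {\rm(\ref{phi})} with this pattern and $M\succ0$.
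\begin{enumerate}
\item[{\rm(a)}] If $\lhd$ is a semichain, the solvability of $\phi=0$ is decidable in polynomial time.

\item[{\rm(b)}] Otherwise it is NP-hard, even for $M=I_q$.
\end{enumerate}
\end{theorem}

\pf (a) We show that $\mu_\pm$ and $\rho$ are computable in polynomial time; this does not use $M\succ0$. Let $g(t)$ be the coefficient of
the lowest power of $\lambda$ that occurs in $\det[\lambda I-P_{ab}(t)]$. Away from the real roots of $g$, the rank of $P_{ab}(t)$ is constant,
so its inertia is locally constant. At the roots, $i_\pm$ can only drop. It therefore suffices to isolate the real roots of $(t-1)g(t)$ and
to compute the inertia at one rational point of each complementary interval. Now apply Theorem \ref{eq}.

(b) We first construct an instance with three terms. Let $c_1,\ldots,c_m$ be positive integers. {\sc Partition} asks whether
$\sum\epsilon_jc_j=0$ for some $\epsilon_j\in\{1,-1\}$. Put
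$$
\alpha_j=\frac{(j+1)^2-1}{(j+1)^2+1},\qquad \beta_j=\frac{2(j+1)}{(j+1)^2+1},\qquad \Lambda=\diag(2\alpha_1,\ldots,2\alpha_m).
$$
Let ${\bf 1}$ be the column of $m$ ones, let $b$ be the column with entries $\ii c_j/\beta_j$, and let $\gamma=m+\|b\|^2$. Define
$$
Z=\begin{bmatrix}W&0&0\\0&V&0\\0&u&w\end{bmatrix},\qquad
C=\begin{bmatrix}0&I_m&I_m\\I_m&0&0\\{\bf 1}^*&0&0\end{bmatrix},\qquad
T=\begin{bmatrix}-I_m&-\Lambda&b\\-\Lambda&-I_m&0\\b^*&0&-\gamma\end{bmatrix},
$$
where $W,V\in\CC^{m\times m}$ and $u,w\in\CC^{1\times m}$ are variable. Then $Z=\sum_{i=1}^3A_iX_iB_i$, where the first term occupies the
position of $W$, the second those of $V$ and $u$, and the third those of $u$ and $w$. These terms satisfy (\ref{pattern}) for $2\lhd3$.
With $M=I_{3m}$ and $D=T-CC^*$ we have $\phi=ZZ^*+ZC^*+CZ^*+T$, and $\phi=0$ reads
$$
WW^*=VV^*=I_m,\quad W+V^*=\Lambda,\quad uV^*=0,\quad W{\bf 1}+u^*+w^*+b=0,\quad uu^*+ww^*=\gamma .
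$$
This system is solvable exactly when there is a unitary $W$ such that $\Lambda-W$ is unitary and $\|W{\bf 1}+b\|^2=\gamma$.

If $W$ and $\Lambda-W$ are unitary, then $W\Lambda+\Lambda W^*=\Lambda^2=\Lambda W+W^*\Lambda$. Hence
$\Lambda^2W=W\Lambda W+\Lambda=W\Lambda^2$. The $\alpha_j$ are positive and distinct, so $W$ is diagonal. As $\alpha_j^2+\beta_j^2=1$, the
possible matrices are exactly $W=\diag(\alpha_j+\ii\epsilon_j\beta_j)$. For these,
$\|W{\bf 1}+b\|^2=\gamma+2\sum\epsilon_jc_j$. So $\phi=0$ is solvable if and only if the instance of {\sc Partition} is.

Now let $\lhd$ be any order that is not a semichain. Relabel the indices so that $1$ is incomparable with both $2$ and $3$, and
$3\lhd2$ does not hold. For each index $e$, let $A'_e$ be the row of those $A_j$, $j\leqslant3$, with $e\unlhd j$, and let $B_e'$ be the column
of those $B_i$, $i\leqslant3$, with $i\unlhd e$. An empty row or column is replaced by a zero matrix. These coefficients have the pattern
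$\lhd$. A term $A_e'X_eB_e'$ is a sum of products $A_jX_{ji}B_i$ with $i\unlhd j$, and each of them has the form $A_iXB_i$ because
$\Ra(A_j)\subseteq\Ra(A_i)$. Conversely, for $e\leqslant3$ the new term takes every value of the old one. Thus the range of $Z$ is
unchanged. \epf

For $M\succ0$, an equation $\phi=0$ that is solvable for data arbitrarily close to $(C,D,M)$ is solvable for $(C,D,M)$, because the matrices
$\sum A_iX_iB_i$ in these solutions stay bounded. Consequently, unless ${\rm P}={\rm NP}$, semichains are exactly the patterns for which the
set of inertias described in Theorem \ref{main}(b) is computable in polynomial time.

The last theorem shows that, unless ${\rm P}={\rm NP}$, no efficiently computable correction extends the rank formula in (\ref{formula}) to
all data. Its proof uses the classical link between quadratic matrix equations and invariant subspaces \cite{LR}.

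\begin{theorem}\label{hard2}
For $k=2$ and unrestricted Hermitian $M$, it is NP-hard to decide whether $\phi=0$ is solvable.
\end{theorem}

\pf Take an instance of {\sc 3-Dimensional Matching} with triples $\tau_1,\ldots,\tau_m$ on three disjoint sets of size $h$. We may assume that
every element lies in some triple. On $\CC^{3m}$, with standard basis $v_{jr}$ ($1\leqslant j\leqslant m$, $1\leqslant r\leqslant3$), define
$Sv_{jr}=jv_{jr}+v_{j,r-1}$, where $v_{j0}=0$. Let $\Pi:\CC^{3m}\to\CC^{3h}$ send $v_{jr}$ to the basis vector indexed by the $r$th element of
$\tau_j$, and let $\cV=\ker\Pi$.

The $S$-invariant subspaces are $\cL={\rm span}\{v_{jr}:r\leqslant r_j\}$ with $0\leqslant r_j\leqslant3$. Such an $\cL$ is complementary to
$\cV$ exactly when $\Pi$ maps these vectors bijectively onto the standard basis of $\CC^{3h}$. In that case, for each $r=1,2,3$, exactly $h$
indices $j$ have $r_j\geqslant r$, so every $r_j$ is $0$ or $3$. Hence $\cV$ has an $S$-invariant complement if and only if there is a perfect
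matching.

On $\CC^{3m}\oplus\CC^{3m}$ consider
$$
H_1=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad H_2=\begin{bmatrix}0&-\ii S^*\\\ii S&0\end{bmatrix}.
$$
In this proof $\perp$ refers to the standard inner product. A common neutral subspace $\cG$ of dimension $3m$ satisfies
$H_2\cG\subseteq\cG^\perp=H_1\cG$. So it is invariant under $H_1^{-1}H_2=\diag(\ii S,-\ii S^*)$, whose two blocks have disjoint spectra.
Therefore $\cG=\cL\oplus\cL^\perp$ for an $S$-invariant $\cL$, and every subspace of this form is neutral for both matrices. It is
complementary to $\cV\oplus\cV^\perp$ exactly when $\cL$ is complementary to $\cV$.

Choose a nonsingular rational matrix $U$ whose last $3m$ columns span $\cV\oplus\cV^\perp$. The complements of this space are the ranges of
$U[\,I,\ X\,]^*$. Since $H_1$ vanishes on $\cV\oplus\cV^\perp$, we can write
$$
U^*H_2U=\begin{bmatrix}T_1&F_1\\F_1^*&G\end{bmatrix},\qquad U^*(H_1+H_2)U=\begin{bmatrix}T_2&F_2\\F_2^*&G\end{bmatrix}
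$$
with the same $G$. Thus a perfect matching exists if and only if the two functions $f_j(X)=T_j+F_jX^*+XF_j^*+XGX^*$ have a common zero. Put
$$
Z=\begin{bmatrix}X_1&X_2\\X_1&0\end{bmatrix},\qquad F=\begin{bmatrix}F_1&0\\F_2&I\end{bmatrix},\qquad
\phi=[\,I,\ Z\,]\begin{bmatrix}\diag(T_1,T_2)&F\\F^*&\diag(G,0)\end{bmatrix}[\,I,\ Z\,]^* .
$$
This is a function (\ref{phi}) with $k=2$, and the reduction to nonsingular $M$ in Section 2 can be done in polynomial time by Gaussian
elimination. The diagonal blocks of $\phi$ are $f_1(X_1)$ and $f_2(X_1)$, and its upper right block is $X_2$ plus a function of $X_1$.
So $\phi=0$ is solvable exactly when a perfect matching exists. \epf

\section{Concluding remarks}

For semichain patterns, and in particular for any two terms, we have found all inertias of (\ref{phi}) for generic $C$, $D$, $M$, and decided
the equation $\phi=0$ for all data with $M\succ0$. Section 7 shows that the equation becomes NP-hard when either the restriction on the pattern
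or the restriction on $M$ is removed. The following questions are not settled here.
\begin{enumerate}
\item[{\rm(i)}] At exceptional data, $\mu_\pm$ is only a lower bound for $\min i_\pm(\phi)$, while Theorem \ref{hard2} concerns the rank.
Can $\min i_\pm(\phi)$ be computed in polynomial time for all data when $k=2$?

\item[{\rm(ii)}] A block diagonal $M$ is not generic. Does (\ref{formula}) hold for the sum
$\sum_{i=1}^2(A_iX_iB_i+C_i)M_i(A_iX_iB_i+C_i)^*+D$ with generic $C_i$, $M_i$ and $D$?

\item[{\rm(iii)}] For which coefficients does Corollary \ref{unit} have an analogue for operators on a Hilbert space?
\end{enumerate}

\end{document}
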